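# HEIR-MMAB: Learning Outlives the Learners in Multiplayer Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multiplayer bandits in which every player leaves after $L$ rounds, where $L$ may be far smaller than the number $K$ of arms. Such a player cannot learn alone, but she can pass what she knows to a newcomer through collisions. We determine how long two successive players must coexist for the population to learn. The transition is sharp and occurs at $\log(K)/\Gamma$ rounds, where $\Gamma$ is the *cutoff rate* of the collision channel. This rate is explicit in each of the three usual feedback models. Above the threshold, almost every player inherits a nearly optimal arm. Below it, no algorithm improves on blind play, even in a range where the name of an arm can be transmitted with vanishing error probability.

We also consider any fixed number of simultaneous players who observe collisions. With periodic arrivals, the optimal regret per player is $(1+o(1))\log_\varphi K$, where $\varphi$ is the golden ratio. With irregular arrivals, it is of order $\log K+\sqrt L$.

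## 1 Introduction

In multiplayer bandits, several players pull arms from a common set, and those who choose the same arm collide and earn nothing. The model describes radio devices that share channels of unknown quality [6]. Boursier and Perchet [5] showed that deliberate collisions carry enough information for synchronized players to perform almost as well as a central controller. Their idea has since led to asymptotically optimal algorithms [20], and to protocols that do not observe collisions [11, 18].

The same paper argues for dynamic models, in which players come and go. It also remarks that learning is impossible when players stay only briefly [5, Section 2.3]. Rosenski et al. [15] give a similar reason for assuming that the number of arrivals is sublinear in the horizon $T$. Yet if collisions carry information, knowledge need not disappear with the player who acquired it. We therefore ask: **how short can the players' lives be before the population stops learning?**

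Existing guarantees for dynamic models do not reach this regime. With $N$ arrivals, Dynamic Musical Chairs [15] has regret $\tilde O(\sqrt{NT})$, up to factors polynomial in $K$ and in the inverse gaps. It needs a shared clock and learning periods of at least $K^2$ rounds without turnover. The bound of Fan et al. [10] needs no clock, but contains a term $N\sqrt{T\log T}$. Tibrewal et al. [19] signal arrivals and departures through collisions in the heterogeneous setting. In all three works each newcomer samples all the arms, which is impossible if $L<K$. Xu [21] studies open populations in which communication is free.

Related questions arise in other fields. Bandits with bounded but reliable memory are studied in [8, 13], and the decay of messages along noisy chains in [12]. Prystawski et al. [14] observe that a small change in the channel rate between generations can greatly change what a chain of learners achieves. In biology, Eigen's error threshold [9] limits the information that noisy replication can maintain. To our knowledge, no sharp threshold was known for learning through collisions.

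The paper makes two contributions.

**Section 2:** When at most two players coexist, we find the exact critical overlap in each of the three feedback models. The matching algorithm uses collisions in both directions at once. A bad handover can then shorten the inherited message, but never corrupts it.

**Section 3:** With more players and observed collisions, we find the optimal regret per player. We obtain its leading constant for periodic arrivals and its order for irregular ones. The bounds are uniform in the gaps and only logarithmic in $K$.

### 1.1 Models

The variables $X_k(t)$ are independent and Bernoulli with means $\mu_k$, whose order statistics are $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. Player $j\geq 1$ is present in rounds $\tau_j+1,\dots,\tau_j+L$, where $0=\tau_1<\tau_2<\cdots$ are fixed in advance. When she pulls arm $k$, she receives $r^j(t)=X_k(t)(1-\eta_k(t))$, where $\eta_k(t)$ indicates that several players pulled $k$. Let $\mathbf M(t)$ be the set of players present at time $t$. The regret is

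$$R_T=\sum_{t=1}^T\sum_{k=1}^{\#\mathbf M(t)}\mu_{(k)}-\mathbb E\sum_{t=1}^T\sum_{j\in\mathbf M(t)}r^j(t).$$

We consider three kinds of populations.

**Assumption 1 (Relay).** Successive players overlap for $n<L/2$ rounds, that is, $\tau_j=(j-1)(L-n)$. All means are at least $p$, where $p\in(0,1)$.

**Assumption 2 (Periodic arrivals).** $\tau_j=(j-1)L/M$, where $M\ge2$ divides $L$.

**Assumption 3 (Irregular arrivals).** $L/M\le\tau_{j+1}-\tau_j\le L-L/M$, where $M\ge3$ divides $L$.

All players run the same algorithm, with private randomness. A player knows $K$, $L$, the parameters of the assumption and her own age. She does not know the date, her index or the horizon.

A newcomer's first pull is uninformed, so the worst-case regret is linear in $T$, and the question is its slope. With $N_T=\#\{j:\tau_j<T\}$, the **price** of an algorithm is its long-run regret per player,

$$\mathcal P=\sup\ \limsup_{T\to\infty}\frac{R_T}{N_T},$$

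where the supremum is over admissible means and arrival times. Other asymptotic notation refers to $K\to\infty$ with $p$, $M$ and $\varepsilon$ fixed, while $L$ and $n$ may depend on $K$.

As in [4, 5], a player observes her reward and $\eta_k(t)$ under **Collision Sensing**, her reward and $X_k(t)$ under **Statistic Sensing**, and only her reward under **No Sensing**. Let $W_0$ and $W_1$ be the laws of her feedback on an arm of mean $p$, without and with a collision. Define

$$\beta=\sum_y\sqrt{W_0(y)W_1(y)},\qquad \rho=\frac{1+\beta}{2},\qquad \Gamma=\log\frac1\rho,\qquad n^\star=\frac{\log K}{\Gamma}.$$

The quantity $\Gamma$ is the cutoff rate of the channel $(W_0,W_1)$.

| Feedback | $\beta$ | Critical overlap $n^\star$ | $n^\star$ at $p=1/2$ | Shannon length at $p=1/2$ |
|---|---|---|---|---|
| Collision Sensing | $0$ | $\log_2K$ | $\log_2K$ | $\log_2K$ |
| Statistic Sensing | $1-p$ | $\log K\big/\log\frac{2}{2-p}$ | $2.41\log_2K$ | $2\log_2K$ |
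| No Sensing | $\sqrt{1-p}$ | $\log K\big/\log\frac{2}{1+\sqrt{1-p}}$ | $4.38\log_2K$ | $3.11\log_2K$ |

*Table 1: The thresholds given by Theorems 1 and 2. The last column is the time needed to send the name of one arm at Shannon capacity.*

## 2 Two generations: learning at the critical overlap

Assumption 1 holds throughout this section. Under our algorithm HEIR-MMAB, the life of a player has four phases.

1. During her first $n$ rounds she is the **heir**, and receives a prefix of her predecessor's state.
2. She repairs this state if part of it is missing.
3. She is alone for $L-2n$ rounds. She pulls one arm and updates the state.
4. During her last $n$ rounds she is the **teacher** of her successor.

### 2.1 Notations

Period $j$ consists of rounds $\tau_j+1,\dots,\tau_{j+1}$. For $j\ge2$ it contains exactly $L$ pulls. Fix $\varepsilon\in(0,1)$ and set

$$m=\lceil\log_2K\rceil,\qquad n_0=\lceil(1+\varepsilon)n^\star\rceil,\qquad s=10L^2m^3,\qquad \nu=9m.$$

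A fixed surjection from $\{0,1\}^m$ to $[K]$ lets us view the arms as the **leaves** of a binary tree. For a prefix $z$, let $\mu^*(z)$ be the largest mean of a leaf that extends $z$.

The population descends this tree one level at a time. A **stage** chooses the next bit. It consists of **trials**, each of which estimates one random leaf from $s$ samples, one per player.

The **state** is a header followed by a leaf $x=x_1\cdots x_m$. The header contains:

- the number $d\le m$ of bits of $x$ that are already chosen;
- the number $u<s$ of samples in the current trial, and their sum $S\le u$;
- a counter $c<\nu$, the best sum $S^*$ of the current stage, and a bit $b$.

To *open a trial* is to set $u=S=0$ and redraw $x_{d+1},\dots,x_m$ uniformly. To *open a stage* is to set $c=0$ and $S^*=-1$, and to open a trial. The header has $O(\log(Lm))$ bits, which is $o(m)$ when $L=K^{o(1)}$.

### 2.2 Description of the protocol

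#### 2.2.1 Handover phase

Only the first $n_0$ rounds of the overlap are used. Under Collision Sensing, the heir stays on arm 1 and the teacher sends one bit per round, as in [5].

In the other two models, both players use only arms 1 and 2. A player **locates** the other in a round if her feedback reveals the other's arm. Under No Sensing, this happens when her reward is positive. Under Statistic Sensing, it happens when she observes $X_k(t)=1$. A location is never wrong.

The state is padded and cut into $B=O(m^{1/4})$ blocks $w_1,\dots,w_B$ of $\ell=\lceil m^{3/4}\rceil$ bits. Each possible block $w$ has a codeword $a(w)\in\{1,2\}^{n_0}$, constructed in Appendix A.1. A separator $\star$ has the codeword $a(\star)=1212\cdots$.

**Teacher's protocol.** She sends $w_1,\star,w_2,\star,\dots,w_B$ in this order. While sending a symbol $\sigma$, she pulls $a_t(\sigma)$ in round $t$ of the overlap. She moves from a block to $\star$ after locating the heir on arm 2, and from $\star$ to the next block after locating the heir on arm 1. She never leaves $w_B$.

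**Heir's protocol.** She repeats the following steps until she has $B$ blocks or time runs out.

1. Pull arm 1 until exactly one block has a codeword that agrees with all the locations obtained during this step. Record this block $w$.
2. Pull arm 2 until a location contradicts $a(w)$.
3. Pull arm 1 until a location contradicts $a(\star)$.

The heir thus acknowledges a symbol by changing arms, and the teacher detects this while she is still sending. The scheme combines alternating-bit acknowledgements [3], which can be made error-free over noisy feedback links [2], with incremental redundancy (see [16]). Lemma 1, proved in Appendix A.2, shows that the acknowledgements cost nothing at the exponential scale.

**Lemma 1.** *Let $L=K^{o(1)}$. Conditionally on any past, the heir of a teacher obtains a correct prefix of the teacher's state. For every $i$ smaller than the length of the state,*

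$$\mathbb P[\text{she obtains at most } i\text{ bits}]\le 2^{i}K^{-1-\varepsilon+o(1)},$$

*uniformly in $i$, in the state and in the means.*

#### 2.2.2 Repair phase

To **reset** is to set $d=0$ and open a stage. The heir resets with probability $K^{-2}$, and also whenever her header is incomplete or invalid. Otherwise, let $J$ be the number of bits of $x$ that she received.

- If $J=m$, she keeps the state.
- If $d\le J<m$, she abandons the current trial and opens a new one.
- If $J<d$, she sets $d=J$ and opens a stage.

The first player has no teacher and does not know it. She follows the same rules and ends up in an arbitrary valid state.

#### 2.2.3 Solitary phase

While alone, the player pulls the arm $x$. Afterwards, if $d<m$, she adds the first of these rewards to $S$ and increments $u$. If $u$ reaches $s$, the trial is **completed**, and she does the following.

1. If $S>S^*$, set $(S^*,b)=(S,x_{d+1})$.
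2. Increment $c$ with probability $2^{d-m}$.
3. If $c<\nu$, open a trial. Otherwise the stage is completed: set $x_{d+1}=b$, increment $d$ and open a stage.

Step 2 is the classical device of probabilistic counting. It makes a stage last about $\nu2^{m-d}$ trials without storing a long counter.

#### 2.2.4 Guarantee for HEIR-MMAB

A player is **informed** if the arm she pulls while alone has mean at least $\mu_{(1)}-1/L$. The next result is proved in Appendix A.3.

**Theorem 1.** *Consider any of the three feedback models, with $L=K^{o(1)}$ and $n\ge(1+\varepsilon)n^\star$. For large $K$, the expected number of uninformed players among the first $N$ is at most $NK^{-\varepsilon+o(1)}+2K^3$. Consequently,*

$$\mathcal P\le 2n+1+o(1).$$

The idea is that losing the last $D$ bits of $x$ takes about $2^D$ generations to repair. By Lemma 1, such a loss has probability at most about $2^{-D}K^{-\varepsilon}$.

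### 2.3 Why is Shannon capacity not enough?

Under No Sensing with $p=1/2$, an overlap of $4\log_2K$ rounds is enough to send the name of an arm with polynomially small error probability. Nevertheless, the population cannot learn. The rare failures take so long to repair that they fill almost all of its history.

Consider the blind strategy that pulls arm 1 for $L-n$ rounds and then arm 2. It never collides, so its price is at most $(1-p)L$. Below the critical overlap, it is asymptotically optimal.

**Theorem 2.** *Consider any algorithm in any of the three feedback models, even with identifiers, a global clock and shared randomness. Let*

$$\theta=2\sqrt{\frac{L(2+\log K)\,e^{\Gamma n}}{K}}.$$

*Suppose that two uniformly drawn arms have mean $1$ and the others have mean $p$. Among the first $N$ periods, the expected number in which one of these two arms is pulled is at most $\theta\sqrt{N(N+K)}$. Hence $\mathcal P\ge(1-p)L(1-\theta)$.*

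*In particular, if $L=K^{o(1)}$ and $n\le(1-\varepsilon)n^\star$, then $\mathcal P\ge(1-p)L-o(1)$.*

The proof is in Appendix A.4. It treats each pull as a guess of the lost arms. Arıkan [1] showed that the expected number of guesses after one transmission is governed by the cutoff rate; see [7] for the role of feedback. We prove an interactive version of this inequality and apply it along the chain of generations.

When $\log K\ll L=K^{o(1)}$, the optimal price therefore drops from $(1-p)L$ to $O(\log K)$ as $n$ crosses $n^\star$. The shortest lifetime with which a relay can learn is $(2+o(1))n^\star$.

## 3 With more players, the price of a newcomer

We now assume Collision Sensing and allow arbitrary means in $[0,1]$. Under Assumptions 2 and 3, at most $M$ players are present at any time.

### 3.1 Optimal regret per player

Let $\varphi=(1+\sqrt5)/2$. The next result is proved in Appendix B.

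**Theorem 3.** *Let $M$ be fixed and $L/\log K\to\infty$.*

1. *With periodic arrivals, the optimal price is $(1+o(1))\log_\varphi K$.*
2. *With irregular arrivals and $L\le K^2$, the optimal price is $\Theta(\log K+\sqrt L)$.*

The golden ratio comes from unequal costs. While the newcomer knows no good arm, sending her a $0$ wastes one pull and sending her a $1$ wastes two. Define the **weight** of a binary string as its number of zeros plus twice its number of ones. The numbers of strings of weight $i=0,1,2,\dots$ are the Fibonacci numbers $1,1,2,\dots$, and lie between $\varphi^{i-1}$ and $\varphi^i$. This is Shannon's count for symbols of unequal durations [17].

### 3.2 A protocol based on seniority

The **leader** is the youngest player whose handover has ended. Other players avoid arm 1 except to take part in a handover. Set $s'=L^2\lceil\log(2KL)\rceil$ and $T_0=2Ks'+L$.

**Meeting.** A newcomer pulls arm 1 until she collides. If this does not happen within $\lceil\sqrt L\rceil$ rounds, she concludes that she is the first player and becomes the leader. With periodic arrivals, the leader pulls arm 1 in the newcomer's first round. With irregular arrivals, she pulls it whenever her age is a multiple of $\lceil\sqrt L\rceil$. After a collision on arm 1, she gives up the lead and sends one bit that announces a long or a short message.

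**Long message.** It has a fixed length $O(M\log(KL))$ and is sent bit by bit on arm 1. It contains the date, capped at $T_0$, and the remaining lifetimes of the players present. It also contains the count and sum of the samples of the current arm, and the $M$ best arms found so far with their sums.

**Exploration.** The first $2Ks'$ rounds are cut into $K$ slots of length $2s'$. In slot $k$, the leader pulls arm $k$ whenever she is free, and the first $s'$ collision-free pulls of arm $k$ by leaders estimate $\mu_k$. After the last slot, leaders stay on arm 1 until $T_0$. Until $T_0$, the older players rest on whichever of arms 2 and 3 is not being explored. This produces the sorted list $A$ of the $M$ empirically best arms.

**Seats.** Let $A'$ be the list $A$ with arm 1 deleted. After $T_0$, a former leader with $i-1$ older players present sits on the $i$-th arm of $A'$. A leader with $i-1$ older players present sits on the only arm among the first $i$ of $A$ that they leave free. Each player can follow this rule, since she knows when her elders leave. A teacher sends a $0$ by staying on her own resting arm or seat.

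**Short message.** It is used for periodic arrivals after $T_0$, when the ages of all players are known. The teacher first sends the newcomer's seat, coded by a string of weight exactly $\lceil\log_\varphi K\rceil+1$. There are at least $K$ such strings, and none is a prefix of another. The newcomer then moves to her seat. There she receives the list $A$, coded by the positions of $o(\log K)$ collisions among the next $\lfloor L/(2M)\rfloor$ rounds.

## 4 Conclusion

A population can learn although none of its members lives long enough to try more than $O(\log K)$ arms. In a relay, the exact limit is set by the cutoff rate of the collision channel, and it differs in each of the three feedback models.

Our guarantees concern the long run, and we have not optimized the start-up cost, which is polynomial in $K$ and $L$. The exact critical lifetime remains open when three or more players coexist, since they can then store the state redundantly.

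## A Proofs for Section 2

### A.1 The code

This subsection concerns Statistic Sensing and No Sensing. In both models,

$$1-p\le\beta\qquad\text{and}\qquad\sqrt{1-p}\le\sqrt\beta\le\rho. \tag{1}$$

Let $\Lambda=n_0^{2/3}$. For an interval $I\subseteq[n_0]$, let $\operatorname{dist}_I(\sigma,\sigma')$ be the number of rounds $t\in I$ with $a_t(\sigma)\ne a_t(\sigma')$.

**Lemma 2.** *For large $K$, there are codewords $a(w)$, $w\in\{0,1\}^\ell$, such that for every $w$ and every interval $I$:*

*i) for each parity and each $v\in\{1,2\}$, at least $|I|/4-\Lambda$ rounds $t\in I$ of that parity have $a_t(w)=v$;*

*ii) $\sum_{w'\ne w}\beta^{\operatorname{dist}_I(w,w')}\le 8n_0^2\,2^\ell\rho^{|I|}$.*

*Proof.* Draw $2^{\ell+1}$ independent uniform words and consider one of them. By Hoeffding's inequality, it violates i) with probability at most $4n_0^2\exp(-2(\Lambda-1)^2/n_0)\le1/4$.

The sum in ii), taken over all the other drawn words, has mean at most $2^{\ell+1}\rho^{|I|}$. By Markov's inequality and a union bound over at most $n_0^2$ intervals, the word violates ii) with probability at most $1/4$.

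Some draw thus contains $2^\ell$ words with both properties. Deleting the other words preserves these properties. ∎

By i), every codeword, including $a(\star)$, uses each arm between $|I|/2-2\Lambda$ and $|I|/2+2\Lambda$ times on $I$. Moreover, $\operatorname{dist}_I(w,\star)\ge|I|/2-2\Lambda$ for every block $w$.

### A.2 Handover analysis

*Proof of Lemma 1.* Under Collision Sensing, the state has $m+o(m)\le n_0$ bits and is received in full. We turn to the other two models.

**Correctness.** Suppose that the heir starts step 1 while the teacher is sending $w_i$, as is the case for $i=1$. Five episodes then follow one another.

1. The heir decodes. She stays on arm 1, so the teacher keeps sending $w_i$. This block is never contradicted, so the heir can only record $w_i$.
2. The heir is on arm 2 and the teacher sends $w_i$, until the teacher locates her.
3. The heir is on arm 2 and the teacher sends $\star$, until the heir sees a contradiction with $a(w_i)$.
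4. The heir is on arm 1 and the teacher sends $\star$, until the teacher locates her.
5. The heir is on arm 1 and the teacher sends $w_{i+1}$, until the heir sees a contradiction with $a(\star)$.

Since locations are never wrong, neither player can move on at any other moment. By induction, all the recorded blocks are correct.

**Length of an episode.** Suppose that, on an interval $I$, the teacher sends $\sigma$ and the heir stays on arm $v$. We claim that, given the past, every other symbol $\sigma'$ satisfies

$$\mathbb P[a(\sigma')\text{ is not contradicted on }I]\le(1-p)^{-2\Lambda}\beta^{\operatorname{dist}_I(\sigma,\sigma')}. \tag{2}$$

Under Statistic Sensing, each round in which the codewords differ gives a contradiction with probability at least $p$, which proves (2).

Under No Sensing, the same is true of the rounds with $a_t(\sigma')=v\ne a_t(\sigma)$. Their number, minus the number of rounds with $a_t(\sigma)=v\ne a_t(\sigma')$, is the difference between the numbers of uses of $v$ by the two codewords. This difference is at least $-4\Lambda$. So there are at least $\operatorname{dist}_I(\sigma,\sigma')/2-2\Lambda$ such rounds, and (2) follows from $\beta=\sqrt{1-p}$.

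Set $C=8n_0^2(1-p)^{-4\Lambda}$. Given the past at the start of an episode, we bound the probability that it is unfinished after $t$ more rounds of $[n_0]$.

- For episode 1, it is at most $C2^\ell\rho^t$, by (2), a union bound and Lemma 2 ii).
- For episodes 3 and 5, it is at most $(1-p)^{-2\Lambda}\beta^{t/2-2\Lambda}\le C\rho^t$, by (2) and (1).
- In episodes 2 and 4, the teacher avoids the heir's arm in at least $t/2-2\Lambda$ rounds, and locates her with probability at least $p$ in each of them. The bound is $(1-p)^{t/2-2\Lambda}\le C\rho^t$, by (1).

**Length of the prefix.** Suppose that at most $j<B$ blocks are recorded. Number the episodes consecutively, and let $f\le5j+1$ be the first one that is unfinished after round $n_0$. Write $t_1+1,\dots,t_{f-1}+1$ for the lengths of the earlier episodes, and $t_f\ge0$ for the time spent in episode $f$. Then $t_1+\dots+t_f=n_0-f+1$.

At most $j+1$ of these episodes are of the first kind. By successive conditioning, each fixed tuple $(t_1,\dots,t_f)$ has probability at most $C^f2^{\ell(j+1)}\rho^{n_0-f+1}$. Summing over $f$ and over the tuples gives

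$$\mathbb P[\text{at most }j\text{ blocks}]\le 5B\left(\frac{C(n_0+1)}{\rho}\right)^{5B}2^{\ell}\cdot2^{\ell j}\rho^{n_0}.$$

The factor in front of $2^{\ell j}\rho^{n_0}$ is $\exp(O(m^{11/12}))=K^{o(1)}$, and $\rho^{n_0}\le K^{-1-\varepsilon}$. Taking $j=\lfloor i/\ell\rfloor$ proves the lemma. ∎

### A.3 Proof of Theorem 1

A player is **settled** if $d=m$ after her repair phase. We show that most players are settled, and then that settled players are almost always informed.

**Lemma 3.** *The expected number of unsettled players among the first $N$ is at most $K^{1+o(1)}+NK^{-\varepsilon+o(1)}$.*

*Proof.* Define the potential of a state by $V=0$ if $d=m$, and otherwise by

$$V=s\Big((\nu-c)2^{m-d}+\nu\sum_{d'=d+1}^{m-1}2^{m-d'}\Big)-u.$$

Then $0\le V\le2s\nu2^{m-d}$.

The update of a settled player leaves $V$ unchanged, and that of an unsettled player decreases $V$ by exactly $1$ in expectation. This is clear if she does not complete a trial. If she does, $u$ goes from $s-1$ to $0$, and the random increment of $c$ removes $s2^{m-d}\cdot2^{d-m}=s$ in expectation. Passing from $(d,c)=(d,\nu)$ to $(d+1,0)$ does not change the value of $V$.

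In the repair phase, a reset increases $V$ by at most $2s\nu2^m$. Receiving $J<m$ bits of $x$ increases it by at most $2s\nu2^{m-J}$. This includes the case $J\ge d$, where the increase is only $u<s$.

The header has $o(m)$ bits. For every player but the first, Lemma 1 therefore gives

$$\mathbb P[\text{reset}]\le K^{-2}+K^{-1-\varepsilon+o(1)},\qquad \mathbb P[J=i]\le2^iK^{-1-\varepsilon+o(1)}\quad(i<m), \tag{3}$$

conditionally on the past. Since $2^m\le2K$ and $s\nu m=K^{o(1)}$, each of these repairs increases $V$ by at most $K^{-\varepsilon+o(1)}$ in expectation. After the first player's repair, $V\le 2s\nu 2^m=K^{1+o(1)}$. Summing the expected changes and using $V\ge0$ gives the result. ∎

**Lemma 4.** *For $j>K^3$, player $j$ is settled but uninformed with probability at most $e^{-K}+6K^{-2}$.*

*Proof.* Let $\delta=1/(Lm)$. A trial is *bad* if it is completed and $S/s$ differs from the mean of its leaf by more than $\delta/2$. When a trial is opened, its arm and the $s$ future rounds in which it would be sampled are determined. By Hoeffding's inequality, it is bad with probability at most $2e^{-s\delta^2/2}\le2K^{-5}$.

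When a stage is opened at depth $d<m$, fix a leaf $x^\circ$ that extends $x_1\cdots x_d$ and has mean $\mu^*(x_1\cdots x_d)$. The stage is *bad* if it is completed without any completed trial on $x^\circ$.

A trial goes through at most $s$ handovers. By (3), it is completed with probability at least $1-sK^{-\varepsilon+o(1)}\ge1/2$, whatever its leaf. Hence, given the past:

- a new trial is a completed trial on $x^\circ$ with probability at least $2^{d-m}/2$;
- it is a trial on another leaf that increments $c$ with probability at most $2^{d-m}$.

The second event thus occurs before the first with probability at most $2/3$. A bad stage needs this to happen $\nu$ times in a row, which has probability at most $(2/3)^{9m}\le K^{-5}$.

Each player opens at most two trials and two stages. So, with probability at least $1-e^{-K}-6K^{-2}$, one of the players $j-K^3+1,\dots,j$ resets, and none of them opens a bad trial or a bad stage. On this event we claim that, from that reset up to player $j$,

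$$\mu^*(x_1\cdots x_{i+1})\ge\mu^*(x_1\cdots x_i)-\delta\qquad\text{for all }0\le i<d. \tag{4}$$

The claim is empty at the reset. Handovers and repairs preserve it, because they can only shorten the chosen prefix. When a stage is completed, the trial on $x^\circ$ ensures that $S^*/s\ge\mu^*(x_1\cdots x_d)-\delta/2$. The leaf that achieved $S^*$ then has mean at least $\mu^*(x_1\cdots x_d)-\delta$, and it extends $x_1\cdots x_d\,b$. So (4) is preserved.

If player $j$ is settled, (4) shows that her arm has mean at least $\mu_{(1)}-m\delta=\mu_{(1)}-1/L$. ∎

Lemmas 3 and 4 give the first claim of Theorem 1. In period $j$, the overlap costs at most $2n$. The remaining rounds cost at most $1$ in total if player $j$ is informed, and at most $L$ otherwise. Thus $\mathcal P\le2n+1+LK^{-\varepsilon+o(1)}=2n+1+o(1)$. ∎

### A.4 Proof of Theorem 2

Condition on all the internal randomness of the players. They then follow deterministic, possibly different, strategies, which we extend arbitrarily to all feedback sequences.

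Let the variables $X^0_k(t)$ be independent and Bernoulli with mean $p$. For a pair $\mathcal S$ of arms, *instance $\mathcal S$* has $X_k(t)=1$ for $k\in\mathcal S$ and $X_k(t)=X_k^0(t)$ otherwise. A period is **marked** if some player pulls an arm of $\mathcal S$ during it.

**a) Pulls as guesses.** Let $j\ge2$ and let $y$ be a sequence of $n$ feedback symbols. The *continuation* of $(j,y)$ is the following play of the players $j,j+1,\dots$. Player $j$ receives the feedback $y$ in her first $n$ rounds, and all later rounds use the variables $X^0$. The continuation depends only on $y$ and on $(X^0_k(t))_{t>\tau_j+n}$, and not on $\mathcal S$.

Let $G_j(k,y)$ be the least $h\ge1$ such that the continuation pulls arm $k$ in period $j+h-1$, capped at $K$. Set $G_j(\mathcal S,y)=\min_{k\in\mathcal S}G_j(k,y)$. For each $h<K$, at most $L$ arms have $G_j(k,y)=h$. Hence

$$\sum_k\frac1{G_j(k,y)}\le L(1+\log K)+1\le L(2+\log K).$$

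Define the probability distribution $Q=(\sqrt{W_0}+\sqrt{W_1})^2/(2+2\beta)$ on feedback symbols, and let

$$H_j(\mathcal S)=\sum_yQ^{\otimes n}(y)\,\mathbb E\Big[\frac1{G_j(\mathcal S,y)}\Big]>0.$$

Since $1/G_j(\mathcal S,y)\le\sum_{k\in\mathcal S}1/G_j(k,y)$, the average over all pairs satisfies

$$\operatorname{avg}_{\mathcal S}H_j(\mathcal S)\le\frac{2L(2+\log K)}{K}. \tag{5}$$

**b) One handover.** Fix $\mathcal S$, and let $\mathcal F_j$ be generated by the variables $X^0$ up to round $\tau_j$. Starting from the true play at time $\tau_j$, run the next $n$ rounds with one change: the feedback of player $j$ is computed from $X^0$, even on $\mathcal S$. Call this feedback $Y=(Y_1,\dots,Y_n)$, and set $G_j=G_j(\mathcal S,Y)$.

Given all earlier rounds, the collision indicator $\eta_t$ of player $j$ in her $t$-th round is determined, and $Y_t$ has law $W_{\eta_t}$. Let

$$Z=\prod_{t=1}^n\frac{Q(Y_t)}{W_{\eta_t}(Y_t)}.$$

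For both values of $\eta$, summing $\sqrt{QW_\eta}$ over feedback symbols gives $(1+\beta)/\sqrt{2+2\beta}=\sqrt\rho$. Successive conditioning therefore yields

$$\mathbb E[\sqrt Z\mid\mathcal F_j]=\rho^{n/2},\qquad \mathbb E[Z\,\mathbb 1_{Y=y}\mid\mathcal F_j]\le Q^{\otimes n}(y).$$

The variables used by the continuation are independent of $(\mathcal F_j,Y,Z)$. Hence $\mathbb E[Z/G_j\mid\mathcal F_j]\le H_j(\mathcal S)$. Applying the Cauchy–Schwarz inequality to $\sqrt Z=\sqrt{G_j}\sqrt{Z/G_j}$ gives

$$\mathbb E[G_j\mid\mathcal F_j]\ge\frac{\rho^n}{H_j(\mathcal S)}. \tag{6}$$

**c) The chain of generations.** In the true play, periods $j+1,\dots,j+G_j-2$ are unmarked. Indeed, if $G_j\ge2$, player $j$ avoids $\mathcal S$ during the modified handover, so $Y$ is her true feedback. The true play of the players $j,j+1,\dots$ then agrees with the continuation until one of them pulls an arm of $\mathcal S$. No other player is present after period $j$.

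For $2\le j\le N+1$, let $I_j$ indicate that period $j-1$ is marked. This variable is $\mathcal F_j$-measurable. Consider the intervals $[j,j+G_j-1]$ for which $I_j=1$. No integer belongs to three of them. Otherwise, for their starting points $j<j'<j''$, the marked period $j''-1$ would lie in $[j+1,j+G_j-2]$. All these intervals lie in $[1,N+K]$, so

$$\sum_{j=2}^{N+1}I_jG_j\le2(N+K).$$

With (6), this gives $\sum_j\mathbb E[I_j]/H_j(\mathcal S)\le2(N+K)\rho^{-n}$. By Cauchy–Schwarz and $\mathbb E[I_j]\le1$,

$$\sum_j\mathbb E[I_j]\le\Big(2(N+K)\rho^{-n}\sum_jH_j(\mathcal S)\Big)^{1/2}.$$

Averaging over $\mathcal S$ with Jensen's inequality and (5) gives the bound $\theta\sqrt{N(N+K)}$. It remains valid after averaging over the internal randomness.

Finally, the regret is the expected sum of the per-round losses in mean reward, which are nonnegative. In every unmarked period but the first, these losses total at least $(1-p)L$. There are finitely many pairs $\mathcal S$, so one of them satisfies $\limsup_TR_T/N_T\ge(1-p)L(1-\theta)$. If $L=K^{o(1)}$ and $n\le(1-\varepsilon)n^\star$, then $L\theta\le K^{-\varepsilon/2+o(1)}\to0$. ∎

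## B Proofs for Section 3

Throughout this appendix, $g=L/M$ and $K$ is large.

### B.1 Upper bounds in Theorem 3

**Handovers.** A handover with a long message lasts $O(\sqrt L+M\log(KL))\le g/4$ rounds, counted from the newcomer's arrival. It ends before the next arrival and before the teacher leaves. Only the teacher and the newcomer use arm 1 during it, so the meeting and the message are error-free.

**Exploration.** In each slot, handovers and scheduled visits to arm 1 occupy a fraction at most $1/4+o(1)$ of the rounds. Each arm thus receives its $s'$ samples, at rounds that depend only on the arrival times. Every player present after $T_0$ arrived after the last slot, so she knows $A$ once her handover has ended.

By Hoeffding's inequality, all the estimates are within $1/L$ of the means with probability at least $1-1/L$. For every $i\le M$, occupying the first $i$ arms of $A$ then loses at most $2M/L$ per round. Including the failure event, the expected loss is at most $3M/L$ per round. Since $T\le LN_T$, this adds at most $3M$ to the price. The first $T_0$ rounds do not affect the price. It remains to count the losses of players who are away from their seats or collide.

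**Irregular arrivals.** A leader makes at most $\sqrt L$ scheduled visits to arm 1, and each visit outside a handover costs at most $1$. Each round of a handover costs at most $M$. The price is therefore $O(\sqrt L+\log K)$.

**Periodic arrivals.** Let $\lambda=g/\log K\to\infty$ and $q=\lceil2M\log K/\log\lambda\rceil=o(\log K)$. Then

$$\binom{\lfloor g/2\rfloor}{q}\ge\Big(\frac{\lfloor g/2\rfloor}{q}\Big)^q\ge\lambda^{q/2}\ge K^M.$$

So $q$ collisions are enough to code $A$, and the whole short handover fits in $g$ rounds.

The meeting and the format bit cost at most $4$. The string that codes the seat costs at most its weight. After that, only the $q$ collisions cause a loss, of at most $2$ each. Hence

$$\mathcal P\le\log_\varphi K+6+2q+3M=(1+o(1))\log_\varphi K.\qquad∎$$

### B.2 Lower bounds in Theorem 3

Draw a uniform set $\mathcal S$ of $M$ arms with mean $1$, and give mean $0$ to the other arms. Rewards are then deterministic. The regret of a round is the number of players present who are not alone on an arm of $\mathcal S$.

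**Periodic arrivals.** Fix a player and her internal randomness. Until she pulls an arm of $\mathcal S$, her rewards are zero, so her next arm is a function of her string of collision indicators. During this time, the regret of the population is at least the weight of that string.

Let $1\le i\le g$. At most $\sum_{i'<i}\varphi^{i'}\le\varphi^{i+1}$ strings have weight less than $i$. With probability at least $1-M\varphi^{i+1}/K$, none of the corresponding arms belongs to $\mathcal S$. On this event, the regret of her first $g$ rounds is at least $i$.

Sum these tail bounds over $i\le i_0=\min\{g,\lfloor\log_\varphi(K/M)\rfloor-1\}$. The expected regret of her first $g$ rounds is at least

$$i_0-\varphi^2\ \ge\ \min\{g,\log_\varphi(K/M)\}-5.$$

These windows are disjoint for different players. There are finitely many sets $\mathcal S$, so the same bound holds for $\mathcal P$. This completes the proof of point 1. Periodic arrivals satisfy Assumption 3 when $M\ge3$, so it also gives the term $\log K$ in point 2.

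**Irregular arrivals.** Let $h=\lfloor L/6\rfloor$ and $v=\lfloor\sqrt L/(8M)\rfloor$. Draw independent gaps $\tau_{j+1}-\tau_j=\lceil L/3\rceil+U_j$, with $U_j$ uniform on $\{0,\dots,2h-1\}$. They satisfy Assumption 3.

Fix $j$ and set $t_0=\tau_j+\lceil L/3\rceil$. Consider the first $v$ arms that player $j+1$ would pull if she saw no reward and no collision. Let $E$ be the event that they all lie outside $\mathcal S$. Since $L\le K^2$, we have $\mathbb P[E]\ge1-Mv/K\ge7/8$.

Condition on $\mathcal S$, on $\tau_1,\dots,\tau_j$ and on the internal randomness of players $1,\dots,j$. This determines the play that would occur if nobody else arrived. Let $\mathcal T$ be the set of rounds in $(t_0,t_0+h]$ in which some player pulls an arm outside $\mathcal S$ in that play. There are two cases.

- Suppose that $|\mathcal T|\ge h/(4v)$. With probability $1/2$ we have $U_j\ge h$, and then all these pulls take place. Their expected cost is at least $h/(8v)$.
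- Otherwise, at least $h-v+1-v|\mathcal T|\ge h/2$ values of $U_j\le h-v$ make the window $(t_0+U_j,t_0+U_j+v]$ disjoint from $\mathcal T$. Such a value is drawn with probability at least $1/4$, independently of $E$. If $E$ also holds, then throughout the window the older players stay in $\mathcal S$ and the newcomer stays outside it. The expected cost is at least $\mathbb P[E\mid\mathcal S]\,v/4$.

Averaging, the rounds in $(t_0,\tau_{j+1}+v]$ have expected regret at least

$$\frac78\min\Big\{\frac{h}{8v},\frac v4\Big\}=\Omega(\sqrt L).$$

These intervals are disjoint for different $j$, because $v\le L/3$. The ratio $R_T/N_T$ is at most $L$. The reverse Fatou lemma, applied along $T=\tau_N$, then gives a set $\mathcal S$ and a fixed sequence of arrival times for which $\limsup_TR_T/N_T=\Omega(\sqrt L)$. This completes the proof of point 2. ∎
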